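# The price of separation: A focusing bound for two Slepian–Wolf encoders and its near-tightness for highly correlated binary sources

Claude

*Autonomous unpublished manuscript*

## Abstract

Two encoders each observe one component of an iid source in real time, and a decoder must reproduce every pair within a fixed delay. There is no feedback and no link between the encoders. For every finite-alphabet source we prove a distributed uncertainty-focusing bound on the error exponent with delay. In it, the buffer available against atypical correlation is set by the weaker encoder rather than by the sum rate.

For the doubly symmetric binary source with crossover probability $p$ and sum rate $1+r$, the bound is nearly tight in two regimes. First, if $r$ is small, $p\le r/\log^5(1/r)$ and both rates are at most $1$, deterministic codes come within a factor $O(\log^3(1/r))$ of it. At equal rates they lose only this factor against a joint encoder, whereas the block-coding and sequential-binning exponents lose at least $1/r$. Second, if $r$ and the smaller rate are fixed multiples of the binary entropy $h(p)$ and $p\to0$, codes with shared randomness meet the bound to first order at the Slepian–Wolf boundary. This determines the slope of the reliability in that limit. All our codes are designed for a known deadline.

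## I. Introduction

Slepian and Wolf [1] showed that two separate encoders need no more total rate than a joint encoder. When the sum rate is the only nearly tight constraint, separation does not affect the block error exponent either [2].

Chang and Sahai [3] found that end-to-end delay is far more sensitive to what an encoder knows. An encoder that sees the whole source can put variable-length descriptions into a queue, as in Jelinek [4]. A deadline is then missed only after atypical behavior has filled the queue, and the resulting *uncertainty-focusing* exponent can be much larger than the block exponent. An encoder that does not see the decoder's side-information cannot tell when the source is atypical. For symmetric sources it is held to the block sphere-packing exponent, by a feed-forward argument going back to Pinsker [5] and Sahai [6].

The paper [3] ends by asking for upper bounds with distributed encoders. For that problem, Draper, Chang and Sahai [7] achieve exponents of block-coding size by sequential random binning. Zhou, Tan and Motani study moderate deviations and point out the lack of a useful converse [8]. The upper bounds we know of either reveal one source to the decoder [3] or hold equally for encoders that see both sources [3], [9]. When the sum rate is the bottleneck, they leave open the whole range between the block exponent and the focusing exponent.

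This paper identifies a quantity inside that range. The joint encoder's exponent is the product of a buffer size, namely the sum rate, and the least divergence needed to create one bit of backlog. We show that against changes in correlation, separate encoders have a buffer no larger than the smaller rate. Close to the sum-rate boundary it is essentially no larger than the distance to the nearest corner. We then show, for highly correlated binary symmetric sources in the two regimes above, that this buffer can really be used. This is so even though each encoder sees only fair coin tosses.

The mechanism fits in two bits. Suppose both encoders hold fresh data bits $a,c$. They also hold control bits $\xi$ and $\eta$, obtained by applying the same parity check to their own pasts. Encoder 2 holds an old bit $g$. They send, modulo 2,
$$a+\xi c\qquad\text{and}\qquad a+(1+\eta)c+g. \tag{1}$$
If $\xi=\eta$, a decoder that already knows $g$ and the controls obtains both fresh bits. If $\xi\ne\eta$, it obtains $g$ and is left short of $c$. Thus a past disagreement, which neither encoder can see, trades an old unknown for a young one at no cost in rate.

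The pair (1) is a conditional disclosure of secrets [10] whose random pads are themselves data awaiting delivery. Section VI uses a table-lookup protocol in the style of Feige, Kilian and Naor [11] in the same way. We also use the syndrome method of Körner and Marton [12], expander graphs [13], the binary-counter merging of Bentley and Saxe [14], and a device akin to byte stuffing [15]. The general idea that source correlation can coordinate separate transmitters is due to Cover, El Gamal and Salehi [16].

Section II states the results and Section III evaluates them. Section IV proves the upper bound. Sections V and VI give the two code constructions.

## II. Notation, problem setup and main results

The pairs $S_i=(X_i,Y_i)$ are iid with law $P$ on a finite alphabet, and one pair arrives per unit time. Logarithms are to base 2, and $\ln$ is the natural logarithm. Binary vectors are added modulo 2, $\odot$ is their coordinatewise product, and $|z|$ is Hamming weight. Symbols introduced inside a proof section are local to it.

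**Definition 1.** In a code with rates $(R_1,R_2)$ and delay $\Delta$, encoder 1 has sent by time $t$ a string $A^t$ of $\lfloor tR_1\rfloor$ bits that depends on $X^t$. Encoder 2 has sent a string $B^t$ of $\lfloor tR_2\rfloor$ bits that depends on $Y^t$. Write $C^t=(A^t,B^t)$. The decoder forms $\hat S_i$ from $C^{i+\Delta}$. As in [7], the three terminals may share randomness independent of the source.

**Definition 2.** The reliability $E(R_1,R_2)$ is the supremum of the numbers $E'$ such that, for every large $\Delta$, some code with delay $\Delta$ has $\sup_i\Pr(\hat S_i\ne S_i)\le2^{-\Delta E'}$.

As in [3], the encoders may depend on $\Delta$. We write $R=R_1+R_2$ and $\epsilon=R-H(X,Y)$.

A source is *symmetric* if $X$ is uniform on a finite abelian group and $Y-X$ is independent of $X$. The binary case with $\Pr(X\neq Y)=p<1/2$ is denoted DSBS($p$). For binary sources we put
$$r=R-1,\qquad s=\min(R_1,R_2),\qquad \ell=\log(1/r).$$

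### A. Review of block coding and joint encoding

**Theorem 1 (known results).** Let $R>H(X,Y)$.

(a) The exponent of block codes [2] and the delay exponent obtained in [7] are both at most
$$E_{sp}(R)=\min_{Q:\,H(Q)\ge R}D(Q\|P).$$

(b) A single encoder that sees both sources has fixed-delay reliability [3, Theorem 2]
$$E_{joint}(R)=\inf_{\alpha>0}\frac{E_{sp}((1+\alpha)R)}{\alpha}=R\inf_{Q:\,H(Q)>R}\frac{D(Q\|P)}{H(Q)-R}.$$

### B. Main results

**Theorem 2 (distributed focusing bound).** For every source and every rate pair in the interior of the Slepian–Wolf region,
$$E(R_1,R_2)\le\beta\,\theta,$$
where
$$\beta=\min\{R_1,\ R_2,\ R_1-H(X|Y)+\epsilon,\ R_2-H(Y|X)+\epsilon\},$$
$$\theta=\inf\left\{\frac{D(Q\|P)}{H(Q)-R}:\ Q_X=P_X,\ Q_Y=P_Y,\ H(Q)>R\right\},$$
and $\inf\emptyset=\infty$.

For a symmetric source, average $Q$ over simultaneous shifts of both coordinates. This makes the marginals uniform without raising the divergence or lowering the entropy. Hence $E_{joint}=R\theta$, which gives the following.

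**Corollary 1.** For symmetric sources at such rates, $E(R_1,R_2)\le(\beta/R)E_{joint}(R)\le\frac12E_{joint}(R)$.

The first construction has a worst-case guarantee.

**Theorem 3.** There are absolute constants $c_0,r_0>0$ with the following property. Let $R_1+R_2=1+r$ with $0<r\le r_0$ and $R_1,R_2\le1$. For every large $\Delta$ there is a deterministic code for pairs of binary sequences, with delay $\Delta$, that divides time into frames of length at most $s\Delta/r$. It makes no error in any frame in which the two sequences disagree in at most $c_0s\Delta/\ell^4$ places.

At equal rates a frame may last about $1/r$ deadlines, and all its disagreements may fall within one of them.

**Theorem 4.** There are absolute constants $c_1,r_1>0$ such that for DSBS($p$), whenever $0<r\le r_1$, $R_1,R_2\le1$ and $0<p\le r/\ell^5$,
$$c_1\frac{s}{\ell^4}\log\frac rp\ \le\ E(R_1,R_2)\ \le\ s\theta\ \le\ \frac s\ell\log\frac rp .$$
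In particular, Theorem 2 is then tight within a factor $\ell^3/c_1$.

The second construction shows that the constant in Theorem 2 is sharp. For $\rho>1$, let $\vartheta(\rho)$ be the positive root of $e^\vartheta-1=\rho\vartheta$.

**Theorem 5.** Fix $1<\rho<\sigma$. For DSBS($p$), let $R_1=\sigma h(p)$ and $R_1+R_2=1+\rho h(p)$. Then
$$(\sigma-\rho)\,\vartheta(\rho)\ \le\ \liminf_{p\to0}\frac{E(R_1,R_2)}{p\log e}\ \le\ \limsup_{p\to0}\frac{E(R_1,R_2)}{p\log e}\ \le\ \min\{\sigma,\ \sigma+\rho-2\}\,\vartheta(\rho).$$
As $\rho\downarrow1$, both bounds equal $2(\sigma-1)(\rho-1)+O((\rho-1)^2)$. Their ratio also tends to 1 as $\sigma\to\infty$ with $\rho$ fixed.

## III. Application and numeric example

### A. Equal rates

For DSBS($p$) with $h(p)<r<1$,
$$\theta=\inf_{q:\,h(q)>r}\frac{D(q\|p)}{h(q)-r}. \tag{2}$$
Given such a $q$, put $t=r/h(q)$ and $q'=tq+(1-t)p$. Then $h(q')\ge r$ and $D(q'\|p)\le tD(q\|p)$. It follows that $E_{sp}\le r\theta$.

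So the exponents in Theorem 1(a) are smaller than $E_{joint}$ by a factor of at least $1/r$. At equal rates, under the hypotheses of Theorem 4, the true loss satisfies
$$2\ \le\ \frac{E_{joint}(R)}{E(R/2,R/2)}\ \le\ \frac{2}{c_1}\log^3\frac1r .$$
For example, let $r=p^a$ with $0<a<1$ fixed and $p\to0$. The block exponent is $O(p^a)$, while the reliability is $\Omega(\log^{-3}(1/p))$. We have not optimized the constants, and this comparison is asymptotic.

### B. Near a corner

The table evaluates Theorem 5 at $\sigma=3$. All entries are limits as $p\to0$ in units of $p\log e$. In these units $E_{sp}$ tends to $\rho\ln\rho-\rho+1$.

| $\rho$ | $E_{sp}$ | achievable | upper bound |
|---|---|---|---|
| 1.01 | 0.0000498 | 0.0395 | 0.0399 |
| 1.05 | 0.00123 | 0.189 | 0.198 |
| 1.20 | 0.0188 | 0.638 | 0.779 |

In the same units $E_{joint}$ tends to infinity. Revealing $Y$ to the decoder and applying [3, Corollary 1] gives $1.296$ in every row. At the corner itself, where $\sigma=\rho$, that corollary limits the reliability to $E_{sp}$. Thus at $\rho=1.05$, moving about $2h(p)$ bits per symbol from one encoder to the other multiplies the exponent by more than 150.

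## IV. The distributed focusing bound

This section proves Theorem 2. Part of the traffic in each window is devoted to new symbols, whatever the past correlation was. We measure that part, show that it is unavailable for clearing a backlog, and average over the time at which the backlog starts.

Take codes with symbol error probability at most $2^{-\Delta E'}$, where $E'>0$. Fix $Q$ as in the definition of $\theta$, with $D=D(Q\|P)<\infty$. Fix $0<\tau<E'/D$ and let $n=\lfloor\tau\Delta\rfloor$.

For $0\le u<\Delta^2$, let $\mathbb P_u$ make the pairs independent, with law $Q$ at times $u+1,\dots,u+n$ and law $P$ at all other times. Entropies under $\mathbb P_u$ are written $H_u$, and those under the true law carry no subscript. All are conditioned on the shared randomness. Terms $O(1)$ are bounded uniformly in $u$ and $\Delta$, and $\langle\cdot\rangle$ is the average over $u$.

**Lemma 1.** $H_u(S^{u+n}\mid C^{u+n+\Delta})=O(1)$, and $H(S^t\mid C^{t+\Delta})=O(1)$ for $t\le\Delta^2$.

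*Proof.* Under the true law, an error among the first $t$ pairs has probability at most $t2^{-\Delta E'}$. Choose $\delta>0$ with $\tau(D+\delta)<E'$. Under $\mathbb P_u$, the same event has probability at most $2^{n(D+\delta)}t2^{-\Delta E'}$ plus the probability that the log-likelihood ratio exceeds $n(D+\delta)$. Both terms are exponentially small in $\Delta$, the second by Hoeffding's inequality. Since $t=O(\Delta^2)$, Fano's inequality gives both claims. ∎

### A. Traffic that cannot respond to past correlation

Define, under the true law,
$$F(t)=H(B^{t+\Delta}\mid Y^t),\qquad G(t)=H(A^{t+\Delta}\mid X^t,Y_{t+1}^{t+\Delta}).$$
Both are $O(\Delta)$. Shifting their argument by $n$ therefore changes their averages by $O(n\Delta/\Delta^2)=O(1)$.

**Lemma 2.** For $t=u+n$, we have $H_u(C^{t+\Delta}\mid S^t)\ge F(t)+G(t)$.

*Proof.* Since $B^{t+\Delta}$ is a function of $Y^{t+\Delta}$,
$$H_u(C^{t+\Delta}\mid S^t)\ge H_u(B^{t+\Delta}\mid S^t)+H_u(A^{t+\Delta}\mid S^t,Y_{t+1}^{t+\Delta}).$$
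The pairs after time $t$ are independent of $S^t$. So $X^t$ can be dropped from the first conditioning and $Y^t$ from the second. Each term then depends on the past only through the law of one component. That law is the true one, because $Q$ and $P$ have the same marginals. ∎

The next lemma says that a code can make $F+G$ small only by carrying a backlog even when the source is typical.

**Lemma 3.** $\langle H(S^u\mid C^u)+F(u)+G(u)\rangle\ge\Delta\,[H(X,Y)+H(X|Y)-R_1]-O(1)$.

*Proof.* See Appendix A.

### B. Final details in proving Theorem 2

Let $t=u+n$. Lemmas 1 and 2 give
$$uH(X,Y)+nH(Q)\le I_u(S^t;C^{t+\Delta})+O(1)\le H(C^u)+(n+\Delta)R-F(t)-G(t)+O(1).$$
Since $uH(X,Y)-H(C^u)=H(S^u\mid C^u)$, this reads
$$n(H(Q)-R)\le\Delta R-H(S^u\mid C^u)-F(t)-G(t)+O(1).$$
Averaging over $u$ and using Lemma 3,
$$n(H(Q)-R)\le\Delta\,[R_1-H(X|Y)+\epsilon]+O(1). \tag{3}$$

For a second bound, condition on $S^u$. The process $Y$ has its true law under $\mathbb P_u$, so $H_u(B^{u+\Delta}\mid S^u)\le F(u)$. Hence
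$$\begin{aligned}nH(Q)&\le H_u(C^{t+\Delta}\mid S^u)-H_u(C^{t+\Delta}\mid S^t)+O(1)\\&\le F(u)+nR_2+(n+\Delta)R_1-F(t)+O(1).\end{aligned}$$
Averaging gives
$$n(H(Q)-R)\le\Delta R_1+O(1). \tag{4}$$

Both (3) and (4) also hold with the encoders exchanged. Letting $\Delta\to\infty$ gives $\tau(H(Q)-R)\le\beta$. Now let $\tau\uparrow E'/D$ and optimize over $Q$. ∎

## V. Codes for worst-case disagreements

This section proves Theorems 3 and 4. The decoder learns each block's disagreements at once, and pays by losing some fresh data bits. The switch (1) repeatedly replaces these lost bits by younger ones until the frame ends.

There is no room for separate switches for every past block, so old blocks must share them. The difficulty is that sharing must never leave fewer active switches than lost bits. We merge blocks along a binary counter and let the number of active switches grow slightly at each merge.

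### A. Parameters and sketches

The hypotheses give $r\le s<1$. Let $\kappa=\lceil3\ell\rceil$, and let $M=2^m$ be the least power of two exceeding $s/r$. A frame consists of $M$ blocks of length $n=\lfloor\Delta/5\rfloor$. Frames are coded independently. The blocks are $x_j,y_j$, and $z_j=x_j+y_j$. Put
$$w=\Big\lfloor\frac{sn}{2600\kappa^4}\Big\rfloor,\quad b_*=108\kappa w,\quad b=216\kappa^3w,\quad K=\kappa b_*+(m+1)b,\quad K_0=\Big\lfloor\frac{rn}8\Big\rfloor .$$
For small $r_0$ and large $n$,
$$2\le M\le 2s/r,\qquad m+1\le\kappa,\qquad K\le sn/8,\qquad 2^\kappa\ge r^{-3}\ge 9Mn/w. \tag{5}$$
Assume that the frame has at most $w$ disagreements.

**Lemma 4.** Let $N,v,d,b'$ be positive integers with $d\ge\kappa$, $2^\kappa\ge9N/v$ and $b'\ge6d^2v/\kappa$. Then some binary $b'\times N$ matrix $\Gamma$ satisfies
$$(d-2\kappa)|z|\le|\Gamma z|\le d|z|\quad\text{whenever }|z|\le v .$$

*Proof.* This is a standard expansion estimate; see Appendix B.

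Applying it with $d=3\kappa$ and $v=2w$ gives a $b_*\times n$ matrix $\Gamma_*$. This matrix is injective on vectors of weight at most $w$.

Put $d_l=3\kappa^2+3\kappa(l+1)$ for $-1\le l\le m$, so that $d_l\le6\kappa^2$. For $0\le l\le m$, applying the lemma with $d=d_l$ and $v=w$ gives a $b\times2^ln$ matrix $\Gamma_l$ with
$$(d_{l-1}+\kappa)|z|\le|\Gamma_lz|\le d_l|z|\quad\text{for }|z|\le w. \tag{6}$$

The binary expansion of $j$ cuts $\{1,\dots,j\}$ into consecutive intervals of decreasing lengths. Let $I_l(j)$ be the one of length $2^l$, or the empty set if digit $l$ is zero. Let $\nu=\nu(j)$ be the position of the lowest nonzero digit. Then:

- $I_l(j)=I_l(j-1)$ for $l>\nu$;
- $I_l(j)$ is empty for $l<\nu$, and $I_\nu(j-1)$ is empty;
- $I_\nu(j)=I_{\nu-1}(j-1)\cup\dots\cup I_0(j-1)\cup\{j\}$.

Divide $K$ coordinates into a *detector* of $b_*$ groups of $\kappa$ bits, and *registers* $0,\dots,m$ of $b$ bits each. Encoder 1's *control* $\xi_j\in\{0,1\}^K$ is defined as follows. On the detector it is $\Gamma_*x_j$, with each bit repeated across its group. On register $l$ it is $\Gamma_lx_{I_l(j)}$, or zero if that interval is empty.

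Encoder 2 forms $\eta_j$ from $y$ in the same way. A coordinate is *open* at step $j$ if $\zeta_j=\xi_j+\eta_j$ is 1 there, and *closed* otherwise. Note that $\zeta_j$ depends only on $z_1,\dots,z_j$.

**Lemma 5.** For each $2\le j\le M$ there are matrices $G_j$ and $G_j'$, with $b$ and $K_0$ rows, that have the following property whenever $|z_{I_\nu(j)}|\le w$. Any vector $v$ indexed by the detector and registers $0,\dots,\nu-1$ is determined by:

- its detector entries closed at step $j$ and its register entries closed at step $j-1$;
- the entries of $G_jv$ at the coordinates of register $\nu$ that are open at step $j$;
- the vector $G_j'v$.

*Proof.* Write $z=z_{I_\nu(j)}$. It determines all the sets of coordinates involved. At most $3\kappa^2|z_j|=d_{-1}|z_j|$ detector entries are missing. By (6), at most $d_{\nu-1}|z|$ entries are missing in all, and there are at least $(d_{\nu-1}+\kappa)|z|+K_0$ equations. Uniformly random matrices therefore fail for this $z$ with probability at most $2^{-\kappa|z|-K_0}$. The sum over $z$ is at most
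$$2^{-K_0}(1+2^{-\kappa})^{Mn}\le2^{-K_0}e^{2r^2n}<1.\qquad∎$$

### B. Encoding

At most $b_*+(m+1)b\le K$ linear functionals of block $j$ ever enter a control. Choose an invertible matrix $T_j$ whose first $K$ rows span a space containing them. Write
$$T_jx_j=(e_j,a_j,c_j,f_j),\qquad T_jy_j=(e_j',a_j',c_j',f_j'),$$
with parts of lengths $K,K,K,n-3K$. Thus $e_1,\dots,e_j$ determine $\xi_j$. Also, $z_j$ determines the difference between each primed part and its unprimed version.

Step $j$ takes place when block $j$ is complete. In every step, encoder 1 sends $e_j$ and the first $F_1$ bits of $f_j$. Encoder 2 sends the other $F_2=n-3K-F_1$ bits of $f_j'$. The split is chosen in subsection D. In step 1, encoder 2 also sends $e_1'$, and we put $k_1=0\in\{0,1\}^K$.

In steps $j\ge2$ the encoders also do the following.

1. *Carrier.* Encoder 2 splits the detector groups of $c_{j-1}'$ into runs of $2^\kappa-1$ groups, the last possibly shorter. For each run it sends a $\kappa$-bit word that does not occur in the run, and adds that word to every group of the run. This costs at most $2r^3n+\kappa\le K_0$ bits. Call the modified $K$-bit vector $k_j$. Every detector group of $k_j$ is nonzero.

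2. *Payload.* Let $v_j$ consist of the detector of $k_j$ and registers $0,\dots,\nu-1$ of $k_{j-1}$. Define $g_j\in\{0,1\}^K$ to be $G_jv_j$ on register $\nu$, to equal $k_{j-1}$ on the registers above $\nu$, and to be zero elsewhere. Encoder 2 sends $G_j'v_j$.

3. *Switch.* The two encoders send, respectively,
$$a_{j-1}+\xi_j\odot c_{j-1}\qquad\text{and}\qquad a_{j-1}'+(\mathbf 1+\eta_j)\odot k_j+g_j. \tag{7}$$

Finally, in step $M$, encoder 1 sends $a_M$, and encoder 2 sends $c_M'$ and $k_M$.

### C. Decoding

**Lemma 6.** From steps $1,\dots,j$ the decoder knows $z_1,\dots,z_j$, the vectors $k_1,\dots,k_{j-1}$, and all of $k_j$ except possibly its register entries open at step $j$.

*Proof.* At step 1, $e_1+e_1'$ gives $\Gamma_*z_1$ and hence $z_1$.

Let $j\ge2$. The decoder knows $\xi_j$. From $z_{j-1}$ and the words sent with the carrier, it knows $a_{j-1}+a_{j-1}'$ and $c_{j-1}+k_j$. It adds $a_{j-1}+a_{j-1}'$ and $\xi_j\odot(c_{j-1}+k_j)$ to the sum of the two strings in (7), and obtains
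$$(\mathbf 1+\zeta_j)\odot k_j+g_j. \tag{8}$$
It reads the parts of (8) in turn.

*Detector.* Here $g_j=0$ and every group of $k_j$ is nonzero. So a group of (8) is zero exactly when it is open. This gives $\Gamma_*z_j$, hence $z_j$ and all of $\zeta_j$. The closed groups of $k_j$ are read directly.

*Registers below $\nu$.* These are closed and have zero payload, so they show $k_j$.

*Registers above $\nu$.* These have the same open coordinates as at step $j-1$. At an open coordinate, (8) shows the missing entry of $k_{j-1}$. At a closed one, the entry of $k_{j-1}$ is known, so (8) gives that of $k_j$.

*Register $\nu$.* Its open coordinates show $G_jv_j$. By Lemma 5 the decoder finds $v_j$. It can then remove $g_j$ and read the closed entries of $k_j$.

Register $\nu$ was entirely closed at step $j-1$. So $k_{j-1}$ is now complete, and so is the detector of $k_j$. ∎

Once $k_{j+1}$ is known, so is $c_j$, and then (7) gives $a_j$. The parts $e_j$ and $f_j$ are already available. Hence block $j$ is decoded from the steps up to $\min(j+2,M)$, with the final transmissions completing the last two blocks.

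### D. Rates and delay

Choose nonnegative integers $F_1,F_2$ with sum $n-3K$ such that
$$F_1\le nR_1-2K,\qquad F_2\le nR_2-K-rn/2.$$
This is possible for large $n$, because both bounds are nonnegative and their sum is $n-3K+rn/2$.

Encoder 1 sends $2K+F_1$ bits per step, with $K$ fewer in step 1 and $K$ more in step $M$. Encoder 2 sends at most $K+2K_0+F_2$ bits per step, with $2K$ more in step $M$. Moreover $2K_0+2K/M\le rn/2$.

So any $t$ consecutive steps, across frames as well, produce at most $tnR_i+2K\le(t+\frac14)nR_i$ bits at encoder $i$. Sent in order, the bits of each step arrive within time $2n$. All lengths are fixed in advance, so parsing is immediate. The delay is at most $5n\le\Delta$.

Finally, $Mn\le s\Delta/r$, and $w\ge c_0s\Delta/\ell^4$ for an absolute $c_0>0$ and large $\Delta$. This proves Theorem 3. ∎

### E. Proof of Theorem 4

Let $v=c_0s\Delta/\ell^4$. The expected number of disagreements in a frame is at most $ps\Delta/r$, which is less than $v$ when $r_1$ is small. By the Chernoff bound, the number exceeds $v$ with probability at most
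$$\left(\frac{e\,\ell^4p}{c_0r}\right)^{v}.$$
Since $r/p\ge\ell^5$, the base is at most $(e/c_0)(p/r)^{1/5}$. For small $r_1$ this is at most $(p/r)^{1/6}$. The lower bound follows with $c_1=c_0/6$.

Theorem 2 gives $E\le s\theta$. Take $q=r$ in (2), and use $D(r\|p)\le r\log(r/p)$ and $h(r)\ge r\ell+r$. This gives $\theta\le\ell^{-1}\log(r/p)$. ∎

## VI. Emulating a queue near a corner

This section proves Theorem 5. Write $\vartheta=\vartheta(\rho)$.

For the upper bound, $\beta=h(p)\min\{\sigma,\sigma+\rho-2\}$ when $p$ is small. Take $q=e^\vartheta p$ in (2). As $p\to0$,
$$D(q\|p)\sim\vartheta(e^\vartheta-\rho)\,p\log e,\qquad h(q)-r\sim(e^\vartheta-\rho)\,h(p),$$
and Theorem 2 gives the claim. The expansion at $\rho=1$ follows from $\vartheta(\rho)=2(\rho-1)+O((\rho-1)^2)$.

For the lower bound, we first describe how a scheduler that knew the number of disagreements would use encoder 1's bits. We then make the encoders follow that schedule without knowing it. Encoder 2 has far more room than encoder 1, so it can send a whole table for each of encoder 1's bits.

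Fix $0<\delta<\min\{1,(\rho-1)/4\}$, a number $0<\alpha<\vartheta(\rho-4\delta)$, and an integer $L\ge1$. Put
$$\sigma'=\sigma-\delta,\qquad\rho'=\rho-2\delta,\qquad\delta_1=\frac{\delta}{4(L+1)}.$$
Large constants $T$ and $\mu_{\max}$, and then $k$, are chosen below independently of $p$. After that $p$ is taken small, and finally $n\to\infty$.

Let $U=nh(p)$. Call an event *rare* if its probability is eventually at most $e^{-np\alpha L(\sigma-\rho)}$, uniformly in its time index. Since $h(p)/p\to\infty$, an event of probability at most $2^{-\gamma U}$ is rare whenever $\gamma>0$ does not depend on $p$.

### A. The plan

Each block has $n$ *ordinary* positions and $K$ *reserved* positions, with $K$ given below. Let $z_j$ be the noise on the ordinary positions of block $j$, and put
$$\mu_j=\frac{|z_j|}{np},\qquad\lambda_j=\delta+\min\{\max\{\mu_j,1\},\mu_{\max}\}.$$

Step $j$ brings *noise work* of size $\lambda_j$. The *plan* for the step fills the interval $(0,\sigma']$ from the left. It serves all outstanding noise work first, and then outstanding *repair jobs*, oldest first, as far as space allows. Any remainder is idle. If the filled length is $o_j$, the step then creates repair job $j$, of size $(o_j-\rho')^++\delta$.

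The total outstanding work satisfies $W_0=0$ and
$$W_j=(W_{j-1}+\lambda_j-\rho')^++\delta. \tag{9}$$

The *local plan* for step $j$ is obtained by running the same rule from an empty system over the last $\min(j,T)$ steps only. It cuts $(0,\sigma']$ into consecutive, possibly empty, intervals labelled "noise", "repair $i$" for $j-T<i<j$, and "idle". The endpoints are built from sums, maxima and minima, so they are Lipschitz functions of the $\lambda$'s. The interval $(0,1+\delta]$ is always labelled noise.

**Lemma 7.** For large $T$ and $\mu_{\max}$, the following events are rare:

(a) $\mu_j>\mu_{\max}$;

(b) the local plan for step $j$ differs from the plan;

(c) repair job $j$ is unfinished after step $j+L$.

*Proof.* See Appendix C.

### B. Encoding

Step $j$ has slots $t=1,\dots,\lfloor\sigma'U\rfloor$. All random choices below come from the shared randomness and are mutually independent.

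For each slot and each of the last $\min(j,T)$ blocks, draw $k$ parity checks. Each check includes each ordinary position of that block independently with probability $1/(np)$. Applying the checks to $x$ and to $y$ gives the slot's controls $\xi,\eta\in\{0,1\}^{kT}$, padded with zeros when $j<T$.

Any $\zeta\in\{0,1\}^{kT}$ assigns the slot a *label* as follows. If a fraction $\phi$ of the checks on a block are odd in $\zeta$, estimate that block's $\mu$ by $-\frac12\ln(1-2\phi)$, or by $\infty$ if $\phi\ge\frac12$. Compute the local plan from these estimates, and read its label at the point $t/U$. The slot's *actual* label is the one assigned by $\xi+\eta$. Slots with $t\le(1+\delta)U$ are noise slots for every $\zeta$.

**Lemma 8.** For large $k$, it is rare that more than $\delta_1U$ slots of step $j$ have an actual label different from that of the local plan.

*Proof.* Condition on the source. A check on block $i$ is odd in $\xi+\eta$ with probability $\frac12[1-(1-2/(np))^{np\mu_i}]$. As $n\to\infty$, this tends to $\frac12(1-e^{-2\mu_i})$ uniformly in $\mu_i$. Because of the clipping, the estimate of $\lambda_i$ is a Lipschitz function of $\phi$.

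So for any $\delta_2>0$ and large $k$, all of a slot's estimates of the $\lambda_i$ are within $\delta_2$ of the truth with probability at least $1-\delta_2$. Such a slot is labelled correctly unless $t/U$ is within $O(\delta_2)$ of an endpoint of the local plan. For small $\delta_2$, the expected number of wrong labels is therefore at most $\delta_1U/2$. The slots are independent, and Hoeffding's inequality completes the proof. ∎

Each slot owns $2^{kT}$ reserved positions of block $j$, called *pads* and indexed by $\omega\in\{0,1\}^{kT}$. Their values are $a_\omega$ at encoder 1 and $a'_\omega$ at encoder 2. Each slot with $t>\rho'U$ owns one more reserved position, whose value at encoder 2 is its *carrier*. These are all the reserved positions, so $U\le K\le(2^{kT}+1)\sigma U$.

Encoder 2 defines the slot's payload $\psi(\zeta)$ from the label assigned by $\zeta$:

- for "noise", it is 0;
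- for "repair $i$", it is a uniformly random parity of the carriers of step $i$;
- for "idle", it is the slot's carrier, or 0 if the slot has none.

Let $g$ be a uniformly random parity check, drawn for this slot, on the ordinary positions of blocks $1,\dots,j$. The encoders send, respectively,
$$a_\xi+g\cdot x\qquad\text{and}\qquad\big(a'_\omega+\psi(\omega+\eta)\big)_{\omega\in\{0,1\}^{kT}}. \tag{10}$$
Encoder 2 also sends the ordinary positions of its block uncoded.

Finally, both encoders send the syndrome of their reserved positions under a common linear code with at most $\delta U/2$ checks. By the Gilbert–Varshamov bound, the code can correct $\delta_3K$ errors, with $\delta_3>0$ independent of $p$. Let $\chi_j$ indicate that block $j$ has more reserved disagreements than this. For small $p$,
$$\Pr(\chi_j=1)\le2^Kp^{\delta_3K}\le2^{-U}. \tag{11}$$
When $\chi_j=0$, the decoder finds the reserved noise, and in particular every offset $a_\omega+a'_\omega$.

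Encoder 1 sends at most $(\sigma-\delta/2)U$ bits per step. Encoder 2 sends its syndrome and one bit for each position that is not a carrier. That is at most $n+K-(\sigma-\rho+\delta/2)U+1$ bits. Since $K/n=O(h(p))$, both amounts fit into one block time when $p$ is small.

### C. Decoding the noise

A *hypothesis* $z'$ for the ordinary noise in blocks $1,\dots,j$ determines $x'=y+z'$ on those positions. It therefore determines a control $\xi'$ and a label for every slot so far.

Its *reading* of a slot is the sum of four bits: encoder 1's bit, $g\cdot x'$, entry $\xi'$ of encoder 2's table, and the decoded offset of pad $\xi'$. By (10), the true hypothesis reads $\psi(\xi+\eta)$ in every step $l$ with $\chi_l=0$.

Let $N_l(z')$ be the number of slots of step $l$ that $z'$ labels noise, provided they all read 0. Otherwise let $N_l(z')=0$. The hypothesis is *accepted at step $j$* if
$$\sum_{l=a}^j\Big[N_l(z')-|z_l'|\log\frac1p\Big]\ge(j-a+1)\frac{\delta U}2\qquad\text{for all }1\le a\le j. \tag{12}$$

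**Lemma 9.** For large $T$, the following events are rare:

(a) a false hypothesis is accepted at step $j$;

(b) the true hypothesis violates (12) for some $a\le j-T$.

*Proof.* See Appendix D.

### D. Final details in proving Theorem 5

To decode block $i$, the decoder takes the latest step in $(i,i+L]$ at which a hypothesis is accepted, and uses that hypothesis.

Suppose that none of the rare events in Lemmas 7–9 and (11) occurs at a step in $[i-T,i+L]$. This excludes a bounded number of rare events.

Repair job $i$ is then finished at some step $j\in(i,i+L]$. Noise work has priority, so none is outstanding after step $j$. For $j-T<a\le j$, the plans of steps $a,\dots,j$ therefore devote length at least $\sum_{l=a}^j(\mu_l+\delta)$ to noise. Each step loses at most $\delta_1U+1$ slots to wrong labels and rounding, and $|z_l|\log(1/p)\le\mu_lU$. So the truth satisfies (12) for these $a$, and for the others by Lemma 9(b).

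The truth is thus accepted at step $j$. By Lemma 9(a), the decoder knows the ordinary noise and all actual labels up to step $j$.

Now consider a step $i'\in(i-T,i]$. Its idle slots reveal their carriers, so at most
$$[(o_{i'}-\rho')^++\delta_1]U+1$$
carriers remain unknown. Its repair job finishes within $L$ steps and no later than step $j$. The decoder therefore reads at least
$$[(o_{i'}-\rho')^++\delta-L\delta_1]U-L$$
random parities of these carriers. The equations exceed the unknowns by at least $\delta U/2$, and their coefficients are independent of the labels. They determine the carriers except with probability at most $2^{-\delta U/2}$, which is rare.

The decoder can now compute $\psi(\zeta)$ for every $\zeta$ and every slot of step $i$. Removing these from the tables in (10) gives all the pads. It thus has all of block $i$ of $y$, and the noise gives block $i$ of $x$.

The delay is at most $(L+2)(n+K)$. The error probability is at most a constant times $e^{-np\alpha L(\sigma-\rho)}$, uniformly in $i$. Choosing $n$ as large as the delay $\Delta$ permits gives
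$$\liminf_{p\to0}\frac{E(R_1,R_2)}{p\log e}\ge\frac L{L+2}\,\alpha(\sigma-\rho).$$
Let $L\to\infty$, $\alpha\uparrow\vartheta(\rho-4\delta)$ and $\delta\downarrow0$. ∎

## VII. Conclusions

With one encoder and decoder side-information, past noise has no influence on the bits now being sent. That is why the feed-forward converse of [3] works. With two encoders, past noise controls how the two bit streams overlap, and the overlap can serve as a queue that neither encoder observes.

Theorem 2 limits the size of this queue for every source. Theorems 4 and 5 show that, for highly correlated binary symmetric sources, the limit is attained within logarithmic factors in one regime and to first order in another.

Several questions are not settled here. We do not know whether the factor $\log^3(1/r)$ in Theorem 4 can be made constant. Away from the corners, our codes do not reach rates with $r$ only slightly above $h(p)$. Theorem 5 lets $p\to0$ before approaching the boundary, so it does not give the slope for a fixed source.

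## Appendix A. Proof of Lemma 3

Let $V=\Delta^2$ and $\bar Y=Y^{V+\Delta}$. Split
$$H(S^u\mid C^u)=H(Y^u\mid C^u)+H(X^u\mid C^u,Y^u).$$
Conditioning reduces entropy, so
$$H(Y^u\mid C^u)+F(u)\ge H(B^{u+\Delta}\mid C^u)\ge H(C^{u+\Delta}\mid C^u)-\Delta R_1-1,$$
$$H(X^u\mid C^u,Y^u)+G(u)\ge H(X^u,A^{u+\Delta}\mid A^u,\bar Y)\ge H(A^{u+\Delta}\mid A^u,\bar Y).$$
Put $f(u)=H(C^u)+H(A^u\mid\bar Y)$, which is nondecreasing. Adding the two lines gives
$$H(S^u\mid C^u)+F(u)+G(u)\ge f(u+\Delta)-f(u)-\Delta R_1-1.$$
By telescoping, $\langle f(u+\Delta)-f(u)\rangle\ge(f(V)-f(\Delta))/\Delta$, and $f(\Delta)=O(\Delta)$.

The pair $(A^V,\bar Y)$ determines $C^V$. Hence Lemma 1 gives
$$f(V)\ge I(S^{V-\Delta};C^V)+I(X^{V-\Delta};A^V\mid\bar Y)\ge(V-\Delta)[H(X,Y)+H(X|Y)]-O(1).$$
The lemma follows. ∎

## Appendix B. Proof of Lemma 4

Let each column be the sum of $d$ independent, uniformly random unit vectors. The upper bound is immediate.

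Fix $z$ of weight $t$ with $1\le t\le v$, and expose its $dt$ unit vectors in order. Each repeats an earlier one with conditional probability at most $dt/b'$. Moreover, $|\Gamma z|$ is at least $dt$ minus twice the number of repeats. The probability of $\kappa t$ or more repeats is at most
$$\binom{dt}{\kappa t}\Big(\frac{dt}{b'}\Big)^{\kappa t}\le\Big(\frac{ed^2t}{\kappa b'}\Big)^{\kappa t}\le\Big(\frac t{2v}\Big)^{\kappa t}.$$
There are at most $(eN/t)^t$ vectors of weight $t$. Together they contribute at most $(eN2^{-\kappa}/v)^t<3^{-t}$. The sum over $t$ is less than 1. ∎

## Appendix C. Proof of Lemma 7

For $\gamma\ge0$ we have $\mathbb E e^{\gamma np\mu_j}\le e^{np(e^\gamma-1)}$. Taking $\gamma=1$ proves (a).

Put $\Lambda_l=\max\{\mu_l,1\}-(\rho-4\delta)$ and $\gamma_0=\alpha(\rho-4\delta)-(e^\alpha-1)$. The choice of $\alpha$ makes $\gamma_0$ positive. Since $\alpha\le e^\alpha-1$, we have $\mathbb Ee^{\alpha np\Lambda_l}\le2e^{-np\gamma_0}$. So for any $m$ given steps and any $x\ge0$,
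$$\Pr\Big(\sum\Lambda_l\ge x\Big)\le(2e^{-np\gamma_0})^m\,e^{-np\alpha x}. \tag{13}$$
By (9), $W_l-\delta\le(W_{l-1}-\delta+\Lambda_l)^+$.

For (b), assume $j>T$, since otherwise the two plans coincide. Call step $l$ *light* if $W_l=\delta$. A light step leaves only its own repair job outstanding. By monotonicity of (9), a light step $l\in(j-T,j)$ is also light for the system started empty at time $j-T$. The two systems agree from then on.

If there is no such step, then for some $m\ge T-1$ the $\Lambda_l$ have a positive sum over the $m$ steps ending at $j-1$. Summing (13) over $m$ with $x=0$ shows that this is rare for large $T$.

For (c), suppose job $j$ is unfinished after step $j+L$. Then steps $j+1,\dots,j+L$ were all full, and their repair jobs are untouched. Hence
$$W_{j+L}\ge L(\sigma'-\rho'+\delta)\ge L(\sigma-\rho)+\delta .$$
So the $\Lambda_l$ sum to at least $L(\sigma-\rho)$ over some run of steps ending at $j+L$. Summing (13) over $m\ge1$ proves (c). ∎

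## Appendix D. Proof of Lemma 9

For (a), let $z'$ first differ from the truth in block $a$, and put $m=j-a+1$. Condition on everything except the checks $g$. In steps $a,\dots,j$, each reading under $z'$ is a fixed bit plus $g\cdot(z+z')$. These readings are independent and uniform, so
$$\mathbb E\prod_{l=a}^j2^{N_l(z')}\le2^m.$$
Also $\sum_{z_l'}p^{|z_l'|}=(1+p)^n\le e^{np}$. By Markov's inequality, the probability that some such $z'$ satisfies (12) at this $a$ is at most $(2e^{np}2^{-\delta U/2})^m$. For small $p$ and large $n$, the sum over $m\ge1$ is at most $2^{-\delta U/4}$.

For (b), the first $\lfloor(1+\delta)U\rfloor$ slots are always noise slots. So for the true hypothesis and large $n$, term $l$ of (12) is at least $U(1+3\delta/4-\mu_l-2\chi_l)$. A violation over $m$ steps therefore requires
$$\sum(\mu_l+2\chi_l)>m(1+\delta/4).$$
Put $\gamma=\ln(1+\delta/4)$ and $\gamma_1=(1+\delta/4)\gamma-\delta/4>0$. The variables $\mu_l$ and $\chi_l$ are all independent, and (11) gives $\mathbb Ee^{2\gamma np\chi_l}\le2$ for small $p$. The Chernoff bound limits the probability to $(2e^{-np\gamma_1})^m$. Since $\gamma_1$ depends only on $\delta$, the union over $m\ge T$ is rare for large $T$. ∎
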